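# Short-Term Throughput Guarantees for Wireless Scheduling under Arbitrarily Varying Unknown Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based schedulers with per-link throughput requirements are usually analyzed under i.i.d. or slowly varying channels. We show that no such assumption is needed. For any interference model, we give a policy that uses only transmission feedback and works against any adaptive channel process. In every time window, each link receives its requirement for the feasible slots and its max-min fair fraction for the infeasible ones, as if the current channel rates were known. The loss in a window of length $n$ is $\widetilde O(\sqrt n)$, regardless of how fast the channel changes or how long earlier outages lasted. The same policy has $\widetilde O(\sqrt T)$ regret without Slater's condition. We also characterize the homogeneous fairness objectives that admit such a guarantee. For $\alpha$-fairness, the condition is exactly $\alpha\ge 1/2$. Finally, we answer a question of Steiger and Li: head-of-line age scheduling recovers quickly from outages when one link is served at a time, but not in general networks.

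## I. Introduction

Wireless scheduling under unknown channel conditions is often modeled as a *constrained combinatorial multi-armed bandit* [1]–[4]. In each slot, a controller activates a set of compatible links and observes which transmissions succeed. It seeks high total throughput while giving each link $k$ a *short-term throughput* of at least $\chi_k$.

As an example, let two links share one channel, with $\chi_1=\chi_2=0.2$. In each slot, a jammer picks one link and lowers its success probability from $1$ to $0.3$. Every slot is feasible, since the required airtime is $2/3+1/5<1$. However, no fixed randomized schedule is feasible in both states, and past feedback need not reveal the jammer's next choice. The jammer may also block both links for a while, making the requirements infeasible.

The standard design adds a virtual queue length to a reward estimate [2], [3]. Steiger and Li [1] replaced the queue length by the *head-of-line age*. They proved throughput and regret bounds for i.i.d. channels under Slater's condition. They also found experimentally that their policy recovers from temporary infeasibility, and left the analysis of this robustness open.

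Existing nonstationary theory does not cover our example. MaxWeight handles adversarial channels when it observes the current channel [5], [6]. Guarantees without that observation limit the variation of the channel [7], [8] or of a reference policy [9], [10]. For bandits with general adversarial constraints, the results in [11], [12] assume that one fixed strategy is strictly feasible in all rounds. The bounds in [12], which concern a stronger notion of violation, also grow with the total nonstationarity.

Our key observation is that a *proportionally fair* schedule satisfies the required drift inequality for **all channel rates at once**. The controller therefore does not need to estimate the channel to meet the requirements. Proportional fairness [13] and the queue-based Proportional Scheduler [14] are well known, and [15] points out that the latter needs no knowledge of constant service rates. We use it to verify Blackwell's approachability condition [16] against a changing channel.

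The contributions and organization of the paper are as follows.

(i) Section II gives the model, and Section III designs the policy.

(ii) Section IV proves that the policy matches a channel-aware max-min fair scheduler on every window (Theorem 1). It also has $\widetilde O(\sqrt T)$ regret, and regains this rate after an outage under strict feasibility (Theorem 2). The same idea stabilizes real queues with constant arrival rates, with no limit on channel variation (Theorem 3).

(iii) Section V gives a necessary and sufficient condition for a homogeneous fairness objective to be attainable without channel knowledge (Theorem 4).

(iv) Section VI proves both the robustness and the limitations of the policy in [1] (Theorem 5).

**Notation:** $[n]=\{1,\dots,n\}$. A *window* is a set of consecutive slots in $[T]$. We write $x\circ q$ for the coordinatewise product. Powers, ratios and inequalities of vectors are also coordinatewise. $\widetilde O$ hides logarithmic factors.

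**Proofs:** Proofs not given in the main text appear in full in the Appendix.

## II. System Model

There are $K$ links and $T\ge2$ slots. The set of scheduling actions is $\mathcal A\subseteq\{0,1\}^K$, and each link is active in some action. Let $\mathcal P$ be the convex hull of $\mathcal A$, and let $m$ be the largest number of links in an action. In the *single-server network*, $\mathcal A$ consists of the unit vectors. The requirements are $\chi\in(0,1]^K$, and $\mu\triangleq\min_k\chi_k$.

In slot $t$, the channel is $X_t\in[0,1]^K$. The controller plays $A_t\in\mathcal A$ and observes only the deliveries $R_t=A_t\circ X_t$.

**Definition 1 (causal policy).** A causal policy chooses $p_t\in\mathcal P$ from its past observations and its own randomness. It then draws $A_t$ with mean $p_t$ using fresh randomness.

**Definition 2 (channel process).** Let $\mathcal F_t$ contain the entire history through slot $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. We assume only that $X_t$ and $A_t$ are conditionally independent given $\mathcal F_{t-1}$. The *channel rate* is $x_t\triangleq\mathbb E_t[X_t]$.

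Thus $\mathbb E_t[R_t]=x_t\circ p_t$. An adversary may choose $x_t$ after seeing the history and $p_t$. The controller never observes $x_t$.

**Definition 3 (service level).** Let
$$\rho(x)\triangleq\max\{\rho\ge0:\ x\circ q\ge\rho\chi\text{ for some }q\in\mathcal P\}.$$
The service level of slot $t$ is $s_t\triangleq\min\{1,\rho(x_t)\}$. For a window $I$, let $S_I\triangleq\sum_{t\in I}s_t$.

Slot $t$ is *feasible* if $s_t=1$. Otherwise, $s_t$ is the largest common fraction of the requirements that a scheduler knowing $x_t$ could deliver in that slot.

A fixed $q\in\mathcal P$ is *$\gamma$-feasible on $I$* if $x_t\circ q\ge(1+\gamma)\chi$ almost surely for all $t\in I$. It is *feasible on $I$* if this holds with $\gamma=0$. The regret against $q$ is
$$\mathrm{Reg}_I(q)\triangleq\sum_{t\in I}\mathbb E\langle x_t,q-p_t\rangle .$$
For i.i.d. channels, $I=[T]$ and the best feasible $q$, this is the regret studied in [1].

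## III. Proportionally Fair Bandit Learning Algorithm Design

### A. One Schedule for All Channel Rates

**Lemma 1.** Let $w,q,x\ge0$ and $p>0$ be vectors, and let $\rho\ge0$ satisfy $x\circ q\ge\rho\chi$. If $\sum_kw_k(q_k/p_k-1)\le h$, then
$$\sum_k w_k\frac{x_kp_k}{\chi_k}\ge\rho\Big(\sum_kw_k-h\Big).$$

*Proof.* The case $\rho=0$ is trivial. Otherwise $q>0$, and
$$x_kp_k/\chi_k\ge\rho\,p_k/q_k\ge\rho\,(2-q_k/p_k).$$
Multiply by $w_k$ and sum. ∎

If $w>0$ and $p$ maximizes $\sum_kw_k\log p_k$ over $\mathcal P$, first-order optimality gives the hypothesis with $h=0$ for every $q\in\mathcal P$. This $p$ does not depend on $x$, yet its weighted average normalized throughput is at least $\rho(x)$ for every $x$. We next choose weights that turn this average into a guarantee for each link and each window.

### B. The Link Weights

The construction applies to any adapted *signals* $y_{k,t}\in[0,1/\mu]$, $k\in[K]$, and any $\kappa\in(0,1/2]$. Set
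$$J=\lceil\tfrac12\log_2T\rceil,\qquad\theta_j=\mu2^{-j}\ \ (j\in[J]),\qquad\theta=\theta_J .$$
The state $H_t$ has an entry $H_{0,t}$ and entries $H_{k,j,t}$ for $k\in[K]$ and $j\in[J]$. Initially, $H_{0,1}=1-\kappa$ and $H_{k,j,1}=\kappa/(KJ)$.

Define a probability vector $\pi_t$ on $\{0,\dots,K\}$ and a *demand level* $d_t$ by
$$\pi_{0,t}\propto\theta H_{0,t},\qquad \pi_{k,t}\propto\sum_j\theta_jH_{k,j,t},\qquad d_t=\pi_{0,t}+\sum_{k=1}^K\pi_{k,t}y_{k,t}.\tag{1}$$
Write $\Pi_t=1-\pi_{0,t}$. The update is
$$\begin{aligned}
\widetilde H_{0,t}&=H_{0,t}\big(1+\theta(d_t-1)\big),\\
\widetilde H_{k,j,t}&=H_{k,j,t}\big(1+\theta_j(d_t-y_{k,t})\big),\\
H_{t+1}&=(1-1/T)\widetilde H_t+H_1/T .
\end{aligned}\tag{2}$$
Since $d_t\in[0,1/\mu]$, the factors in the first two lines lie in $[1/2,3/2]$. By (1), they preserve the total mass. Hence $H_t$ is always a probability vector, and $H_t\ge H_1/T$.

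One can view $\theta_j^{-1}\log H_{k,j,t}$ as a virtual queue with service $y_{k,t}$ and arrivals $d_t$. The arrivals fall automatically during an outage. The update combines three tools from prediction with expert advice: multiple learning rates [17], fixed share [18], and a prior concentrated on one expert [19].

**Lemma 2.** Let $s_t\in[0,1]$ be any $\mathcal F_{t-1}$-measurable variables with $\mathbb E_t[d_t]\ge s_t-1/T$, and let $S_I=\sum_{t\in I}s_t$. For $\delta\in(0,1)$, put $\Lambda=\log\frac{12KJ^2T^3}{\kappa\delta}$. With probability at least $1-\delta$, for all $k$ and all windows $I$,
$$\sum_{t\in I}y_{k,t}\ge S_I-4\sqrt{\Lambda S_I/\mu}.$$

*Proof.* Fix $k,j,I$, and write $\sigma=2^{-j}$ and $z_t=\theta_j(d_t-y_{k,t})$. The entry $H_{k,j}$ is at least $\kappa/(KJT)$ at the start of $I$ and at most $1$ at its end. Since $(1-1/T)^T\ge1/4$,
$$\sum_{t\in I}\log(1+z_t)\le\log(4KJT/\kappa).$$
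We have $\log(1+z_t)\ge z_t-z_t^2$ and $z_t^2\le\theta_j\sigma(d_t+y_{k,t})$. Therefore
$$(1+\sigma)\sum_{t\in I}y_{k,t}\ge(1-\sigma)\sum_{t\in I}d_t-\frac{\log(4KJT/\kappa)}{\theta_j}.\tag{3}$$

Next, $0\le\theta_jd_t\le\sigma$ gives $e^{-\theta_jd_t}\le1-\theta_j(1-\sigma/2)d_t$. It follows that
$$\mathbb E\exp\Big(\theta_j\sum_{t\in I}\big[(1-\sigma/2)\mathbb E_t[d_t]-d_t\big]\Big)\le1 .$$
By Markov's inequality and a union bound, with probability at least $1-\delta$, all $I$ and $j$ satisfy
$$\sum_{t\in I}d_t\ge(1-\sigma/2)(S_I-1)-\frac{\log(JT^2/\delta)}{\theta_j}.$$
Substituting in (3) and using $1/(1+\sigma)\ge1-\sigma$ gives
$$\sum_{t\in I}y_{k,t}\ge S_I-\frac52\sigma S_I-\frac{\Lambda}{\mu\sigma}.$$
Let $\sigma^*=\sqrt{\Lambda/(\mu S_I)}\ge T^{-1/2}$. If $S_I=0$ or $\sigma^*\ge1/4$, the claim is trivial. Otherwise, choose $j\in[J]$ with $\sigma\in[\sigma^*/2,\sigma^*]$. The last two terms then total at most $3.5\sqrt{\Lambda S_I/\mu}$. ∎

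### C. A Proportionally Fair Bandit Learning Policy

To use spare capacity well, we add a mirror descent term of the kind used for combinatorial bandits [20]. Let
$$D(q\|v)=\sum_k\big(q_k\log(q_k/v_k)-q_k+v_k\big)\ge0,$$
and set
$$M=m(\log(KT)+4),\qquad \xi=\min\Big\{1,\sqrt{\tfrac{M}{KT}}\Big\},\qquad\kappa=\frac{\theta}{2MT^2}.$$

**Algorithm 1 (Proportionally Fair Bandit Learning).** Initialize $H_1$ as above and $v_{k,1}=1/(KT)$. In each slot $t$:

1. Compute $\pi_t$ from (1), and set $\zeta_t=\kappa/(\theta H_{0,t})$.
2. Compute $\displaystyle p_t=\arg\max_{p\in\mathcal P}\Big\{\sum_{k=1}^K\pi_{k,t}\log p_k-\zeta_tD(p\|v_t)\Big\}$.
3. Play $A_t$ with mean $p_t$, and observe $R_t$.
4. Apply (1)–(2) with $y_{k,t}=R_{k,t}/\chi_k$.
5. Set $\widehat X_{k,t}=1-(A_{k,t}-R_{k,t})/p_{k,t}$ and $v_{k,t+1}=p_{k,t}e^{\xi\widehat X_{k,t}}+1/(KT)$.

Step 2 is a concave program. Its solution is positive because every $\pi_{k,t}$ is positive. Also, $H_{0,t}\ge1/(2T)$ gives $\zeta_t\le1/(MT)$. The only inputs are $\mathcal A$, $\chi$ and $T$.

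**Lemma 3.** Let $q\in\mathcal P$ be $\mathcal F_{t-1}$-measurable, and put $\Delta_t(q)=D(q\|v_t)-D(q\|p_t)$. Then:

(a) $\Delta_t(q)\le D(q\|v_t)\le M$.

(b) If $x_t\circ q\ge\rho\chi$ with $\rho\ge0$, then $\mathbb E_t[d_t]\ge\pi_{0,t}+\rho\big(\Pi_t-\zeta_t\Delta_t(q)\big)$.

(c) $\mathbb E_t[D(q\|v_{t+1})]-D(q\|v_t)\le-\Delta_t(q)-\xi\langle x_t,q-p_t\rangle+(M+1)/T$.

*Proof.* (a) Since $\xi\widehat X_{k,t}\le1$, we have $\sum_kv_{k,t}\le em+1/T\le4m$. Together with $v_{k,t}\ge1/(KT)$, this gives $D(q\|v_t)\le m\log(KT)+4m$.

(b) First-order optimality in Step 2 gives
$$\sum_{k=1}^K\pi_{k,t}\Big(\frac{q_k}{p_{k,t}}-1\Big)\le\zeta_t\Big\langle\log\frac{p_t}{v_t},\,q-p_t\Big\rangle=\zeta_t\big(\Delta_t(q)-D(p_t\|v_t)\big).$$
Apply Lemma 1 with $h=\zeta_t\Delta_t(q)$.

(c) Using $e^z\le1+z+z^2$ for $z\le1$,
$$D(q\|v_{t+1})-D(q\|p_t)\le-\xi\langle\widehat X_t,q-p_t\rangle+\xi^2\sum_kp_{k,t}\widehat X_{k,t}^2+\frac1T .$$
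Here $\mathbb E_t[\widehat X_t]=x_t$ and $\mathbb E_t[p_{k,t}\widehat X_{k,t}^2]\le p_{k,t}(2x_{k,t}-1)+1-x_{k,t}\le1$. Finally, $K\xi^2\le M/T$. ∎

## IV. Performance in an Arbitrarily Varying Environment

### A. Throughput on Every Window

**Theorem 1.** For every network and every channel process, Algorithm 1 guarantees the following with probability at least $1-\delta$. Simultaneously for all links $k$ and all windows $I$,
$$\boxed{\ \sum_{t\in I}R_{k,t}\ \ge\ \chi_k\Big(S_I-4\sqrt{\Lambda S_I/\mu}\Big)\ }$$
where $\Lambda=O\big(\log\frac{KT}{\mu\delta}\big)$ is given in Lemma 2.

*Proof.* Choose $q\in\mathcal P$ with $x_t\circ q\ge s_t\chi$. By Lemma 3(a) and (b),
$$\mathbb E_t[d_t]\ge\pi_{0,t}+s_t\Pi_t-\zeta_tM\ge s_t-1/T .$$
Apply Lemma 2. ∎

The bound depends on the channel only through the service levels inside $I$. It therefore applies from the first slot after any outage. It needs no slack, no lower bound on the channel rates, and no schedule that is feasible in more than one slot.

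**Corollary 1 (zero violation).** Let $\varepsilon\in(0,1]$, and replace $\chi$ by $(1+\varepsilon)\chi$ in Step 4. With probability at least $1-\delta$, every link has throughput at least $\chi_k$ in every window $I$ such that
$$|I|\ge\frac{64\Lambda}{\mu\varepsilon^2}\quad\text{and}\quad\rho(x_t)\ge1+\varepsilon\ \text{ for all }t\in I.$$

*Proof.* The signals remain in $[0,1/\mu]$, so Theorem 1 applies to the enlarged requirements, for which $S_I=|I|$. The throughput is at least $(1+\varepsilon)(1-\varepsilon/2)\chi_k\ge\chi_k$. ∎

**Remark 1 (optimality).** When $x_t\equiv x$, no policy gives every link an expected throughput above $\rho(x)\chi_k$. So the service level of an infeasible slot cannot be raised. The error term is also necessary up to $\sqrt\Lambda$. A lone link with an i.i.d. Bernoulli($\mu$) channel and requirement $\mu\le1/2$ falls short by $\Omega(\sqrt{\mu n})$ over $n\ge1/\mu$ slots with constant probability, even if it is always scheduled.

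**Remark 2 (dead links).** If $x_{k,t}=0$ for some $k$, then $s_t=0$, so Theorem 1 promises nothing for that slot. This comes from the max-min benchmark. The $\alpha$-fair objectives of Section V with $1/2\le\alpha<1$ continue to credit the working links.

### B. Regret

**Theorem 2.** For every channel process, Algorithm 1 satisfies the following.

(i) If $q$ is feasible on $[T]$, then
$$\mathrm{Reg}_{[T]}(q)\le3\sqrt{KmT(\log(KT)+4)} .$$

(ii) Let $q$ be feasible on a window $I$, and let some $q^\circ$ be $\gamma$-feasible on $I$, where $\gamma\in(0,1]$. Whatever happened before $I$,
$$\mathrm{Reg}_I(q)=O\Big(\sqrt{KmT\log(KT)}+\frac{m\sqrt T}{\gamma\mu}\log\frac{KT}{\mu}\Big).$$

*Proof.* If $\xi=1$, the regret on any window is at most $mT\le\sqrt{KMT}$. So assume $\xi<1$.

Let $B_t=1-H_{0,t}$. By (2),
$$B_{t+1}\le B_t-\theta H_{0,t}(d_t-1)+\kappa/T.$$
For $q$ feasible on $I$ and $t\in I$, Lemma 3(b) with $\rho=1$ gives
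$$\mathbb E_t[B_{t+1}-B_t]/\kappa\le\Delta_t(q)+1/T .$$
Adding Lemma 3(c) cancels $\Delta_t(q)$. Summing over $I$, with first slot $t_1$, yields
$$\mathrm{Reg}_I(q)\le\frac{\mathbb E[B_{t_1}]/\kappa+2M+2}{\xi}.\tag{4}$$
For $I=[T]$ we have $B_1=\kappa$, so the regret is at most $3M/\xi=3\sqrt{KMT}$. This proves (i). For (ii), Appendix A shows that $\mathbb E[B_t]$ becomes small again after an outage, and then applies (4). ∎

For i.i.d. channels, part (i) requires only that the problem be feasible. Its order is within $\sqrt{\log(KT)}$ of the minimax rate without constraints [20]. It does not conflict with the impossibility result of [21], whose comparator need only be feasible on average.

If the channel is i.i.d. with $\rho(x)\ge1+\gamma$ and $\varepsilon\le\gamma$, the modification in Corollary 1 adds at most $\varepsilon mT/\gamma$ to the regret. To see this, apply part (i) to $(1-\varepsilon/\gamma)q+(\varepsilon/\gamma)q^\circ$. A window size $W$ thus costs regret $\widetilde O(\sqrt T+T/\sqrt W)$. Up to logarithms this is the tradeoff in [1], but the window guarantee now holds with high probability and for arbitrary channels.

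### C. Real Queues

Consider queues $Q_{k,t+1}=[Q_{k,t}-R_{k,t}]^++G_{k,t}$ over an infinite horizon, with $Q_1=0$. The arrivals $G_t\in[0,1]^K$ have a constant conditional mean $\mathbb E_t[G_t]=\lambda>0$. We use the Proportional Scheduler [14] in the form
$$p_t=\arg\max_{p\in\mathcal P}\sum_k(Q_{k,t}+1)\log p_k .$$

**Theorem 3.** Suppose time has a fixed partition into windows of length at most $b$. For each window, let $\bar x$ be the expected average channel in it, conditioned on the history before it. Suppose that almost surely $\bar x\circ q\ge(1+\gamma)\lambda$ for some $q\in\mathcal P$, which may depend on the window and that history, where $\gamma\in(0,1]$. Then
$$\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\sum_k\mathbb E[Q_{k,t}]\le\frac{9Kb^2}{\gamma^2\lambda_{\min}^2}.$$

The scheduler knows none of $\lambda$, $\gamma$, $b$ or the partition. The hypothesis is a bounded-window version of the piecewise stabilizability condition in [9]. For constant arrival rates, the additional variation assumption made there is therefore unnecessary. The models in [9], [10] also allow varying arrival rates, which Theorem 3 does not cover.

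## V. Which Fairness Objectives Can Be Attained without Channel Knowledge?

A *welfare function* is a continuous, nondecreasing, concave function $u:\mathbb R_+^K\to\mathbb R_+$ with $u(cr)=cu(r)$ for $c\ge0$ and $u(\mathbf 1)=1$. A scheduler that knows $x$ can attain
$$V(x)\triangleq\max_{q\in\mathcal P}u(x\circ q).$$

**Definition 4 (trackable welfare).** We call $u$ *trackable* on a network if, for every $\varepsilon>0$, there is a constant $C$ with the following property. For every $T$, some causal policy ensures, for every channel process and with probability at least $1-\varepsilon$, that
$$u\Big(\frac1{|I|}\sum_{t\in I}R_t\Big)\ge\frac1{|I|}\sum_{t\in I}V(x_t)-\varepsilon$$
for all windows with $|I|\ge C\log T$.

**Theorem 4.** For a welfare function $u$, the following are equivalent:

(a) $u$ is trackable on every network with $K$ links.

(b) $u$ is trackable on the single-server network.

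(c) The function $g(z)\triangleq\sqrt{u(z_1^2,\dots,z_K^2)}$ is concave on $\mathbb R_+^K$.

The $\alpha$-fair welfare, for $\alpha\in[0,\infty]$, is the power mean of order $1-\alpha$. It gives average throughput at $\alpha=0$, proportional fairness at $\alpha=1$ and max-min fairness at $\alpha=\infty$.

**Corollary 2.** For $K\ge2$, the $\alpha$-fair welfare is trackable on every network if and only if $\alpha\ge1/2$.

*Proof.* Here $g$ is the power mean of order $2(1-\alpha)$, which is concave exactly when its order is at most $1$. ∎

## VI. Robustness of the Age-Based Policy

We now analyze the policy of [1], with $X_t\in\{0,1\}^K$. Virtual requests for link $k$ arrive independently with probability $\lambda_k=\chi_k+\varepsilon\le1$ per slot. Let $F_{k,t}$ be the arrival slot, possibly in the future, of the first request that has not departed before slot $t$. That request departs if $R_{k,t}=1$ and $F_{k,t}\le t$.

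The head-of-line age is $Z_{k,t}=[t-F_{k,t}]^+$. The policy maximizes $\sum_k(\eta U_{k,t}+Z_{k,t})a_k$ over $a\in\mathcal A$, with deterministic tie-breaking. Here $\eta>0$ is a parameter and $U_{k,t}\in[0,1]$ is an upper confidence bound on the channel rate.

**Theorem 5.** The age-based policy has the following properties.

(i) *Recovery with a single server.* On the single-server network, suppose $x_t=x>0$ throughout a window of length $n$, with an arbitrary channel before it. With probability at least $1-1/T$, each link $k$ receives at least
$$\lambda_kn\min\Big\{1,\frac1{\sum_i\lambda_i/x_i}\Big\}-C\big(\eta+\sqrt{n\log T}\big)$$
deliveries in the window. The constant $C$ depends only on $K$, $\mu$ and $x$.

(ii) *Starvation with three links.* Let $\mathcal A=\{(1,0,0),(0,1,1)\}$ and $\chi_k=1/4$. Let $X_t=0$ for $t\le n$ and $X_t=\mathbf 1$ afterwards, where $2\eta\le n\le T/2$. With probability at least $1-120/n$, link 1 receives nothing in the first $\lfloor n/20\rfloor$ slots after the outage, although $\rho(x_t)=2$ there.

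(iii) *Failure without an outage.* On the two-link single-server network with $\chi_k=0.2$, there is a channel process with $\rho(x_t)=15/13$ in every slot under which some link has expected throughput at most $0.15$ over $[T]$.

*Proof.* Part (i) is proved in Appendix D.

(ii) Let $h=\lfloor n/20\rfloor$, and let $\tau_k$ be the arrival slot of the $h$-th request for link $k$. The sum $\tau_2+\tau_3$ consists of $2h$ independent geometric variables with parameter at least $1/4$. Its mean is at most $0.4n$ and its variance at most $1.2n$. By Chebyshev's inequality, $\tau_2+\tau_3\le n/2$ with probability at least $1-120/n$.

For $n<t\le n+h$, fewer than $h$ requests have left each queue, so $F_{k,t}\le\tau_k$. On the event above,
$$Z_{2,t}+Z_{3,t}\ge2t-n/2>t+n/2\ge Z_{1,t}+\eta U_{1,t}.$$
Hence link 1 is not scheduled.

(iii) The next action is determined by the history. Give the link about to be scheduled rate $0.3$, and give the other link rate $1$. Then $\rho(x_t)=(2/3+1/5)^{-1}=15/13$, while the expected total throughput is $0.3$. ∎

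Part (i) accounts for the fast recovery in the experiments of [1], whose outage scenario uses a single server. Parts (ii) and (iii) show that this robustness does not extend to general interference or to adaptive channels. Theorem 1 covers all three situations.

## VII. Concluding Remarks and Future Work

Per-link throughput requirements can be met on every window, up to a square-root error, without knowing the channel or limiting how it varies. This is compatible with near-optimal regret, and Theorem 4 identifies the homogeneous objectives to which the window guarantee extends.

Two questions remain. Algorithm 1 solves a concave program in each slot, and we do not know whether a constant number of MaxWeight computations would suffice. We also do not know whether the error for link $k$ can depend on $\chi_k$ alone rather than on the smallest requirement $\mu$.

## Appendix A. Proof of Theorem 2(ii)

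We may assume $\gamma\mu\sqrt T\ge12$, since otherwise the trivial bound $mT$ suffices. Let $\sigma=\theta/\mu\in[\frac1{2\sqrt T},\frac1{\sqrt T}]$. Then
$$\sigma\le\gamma/12,\qquad\gamma\ge16/T,\qquad\theta\gamma T\ge6 .$$
We study the odds $N_t=B_t/H_{0,t}$, which satisfy $1+N_t=1/H_{0,t}\le2T$. Fix $t\in I$, and write
$$z=\theta(d_t-1),\qquad a=\mathbb E_t[d_t]-1,\qquad\Delta=\Delta_t(q^\circ).$$

*Step 1: drift of $N_t$.* Since $H_{0,t+1}\ge(1-1/T)H_{0,t}(1+z)\ge H_{0,t}/4$, the update (2) gives
$$N_{t+1}\le N_t-(1+N_t)\frac z{1+z}+\frac{4\kappa(1+N_t)}T .\tag{5}$$
By Lemma 3(b), $a\ge\gamma\Pi_t-(1+\gamma)\zeta_t\Delta$. Also, $d_t-1$ is the difference of $\sum_{k\ge1}\pi_{k,t}y_{k,t}$ and $\Pi_t$, both of which lie in $[0,1/\mu]$. Hence $\mathbb E_t[(d_t-1)^2]\le(a+2\Pi_t)/\mu$.

For $z\ge-1/2$ we have $z/(1+z)\ge z-2z^2$. With $c=(1-2\sigma)(1+\gamma)\in[0,2]$, it follows that
$$\mathbb E_t\Big[\frac z{1+z}\Big]\ge\theta\big[(1-2\sigma)a-4\sigma\Pi_t\big]\ge\frac{\theta\gamma}2\Pi_t-c\,\theta\zeta_t\Delta .$$
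Since $\theta_j\ge\theta$, we have $\Pi_t\ge B_t$, so $(1+N_t)\Pi_t\ge N_t$. Moreover, $\theta\zeta_t=\kappa(1+N_t)$. Substituting in (5),
$$\mathbb E_t[N_{t+1}]\le\Big(1-\frac{\theta\gamma}2\Big)N_t+c\kappa(1+N_t)^2\Delta+\frac{4\kappa(1+N_t)}T .$$
From $\Delta\le M$ and $2+N_t\le3T$, we get $(1+N_t)^2\Delta\le\Delta+3TMN_t$. The choice of $\kappa$ gives $3c\kappa TM+4\kappa/T\le4\theta/T\le\theta\gamma/4$. Therefore
$$\mathbb E_t[N_{t+1}]\le(1-\theta\gamma/4)N_t+c\kappa\Delta+4\kappa/T.\tag{6}$$

*Step 2: contraction.* Let $Y_t=N_t/\kappa+cD(q^\circ\|v_t)$, so that $B_t/\kappa\le Y_t\le3T/\kappa$. Combining (6) with Lemma 3(c) cancels $\Delta$ and gives
$$\mathbb E_t[Y_{t+1}]\le\Big(1-\frac{\theta\gamma}4\Big)Y_t+\frac{\theta\gamma M}2+2m\xi+\frac{4M}T .$$
Let $\tau=\lceil\frac4{\theta\gamma}\log\frac{3T}\kappa\rceil$. The first $\tau$ slots of $I$ contribute at most $m\tau$ to the regret. If $I$ is longer and starts at $t_1$, iterating the last inequality gives
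$$\mathbb E[Y_{t_1+\tau}]\le1+2M+\frac{8m\xi}{\theta\gamma}+\frac{16M}{\theta\gamma T}\le6M+\frac{8m\xi}{\theta\gamma}.$$
Applying (4) to the rest of $I$,
$$\mathrm{Reg}_I(q)\le m\tau+\frac{8m}{\theta\gamma}+9\sqrt{KMT}.$$
The result follows from $\theta\ge\mu/(2\sqrt T)$ and $\log(3T/\kappa)=O(\log(KT/\mu))$. ∎

## Appendix B. Proof of Theorem 3

Consider a window of the partition with first slot $t_1$ and length $n\le b$. Put $w=Q_{t_1}+\mathbf 1$ and $p=p_{t_1}$.

*Step 1: the schedule moves little within the window.* For $t$ in the window, let $w'=Q_t+\mathbf 1$, $z_k=\log(p_{k,t}/p_k)$ and $\underline w_k=\min\{w_k,w_k'\}\ge1$. Note that $|w_k-w'_k|\le b$. Adding the optimality conditions for $p$ and $p_t$ gives
$$0\ge\sum_k\big[w_k(e^{z_k}-1)+w_k'(e^{-z_k}-1)\big]\ge\sum_k\underline w_kz_k^2-b\sum_k|z_k| .$$
The second inequality uses $e^{\pm z}-1\mp z\ge0$ and $e^z+e^{-z}-2\ge z^2$.

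By Cauchy–Schwarz, $\sum_k\underline w_kz_k^2\le b^2K$ and $\sum_k|z_k|\le bK$. Since $|p_{k,t}-p_k|\le|z_k|$ and $w_k\le\underline w_k+b$, another application gives
$$\sum_kw_k|p_{k,t}-p_k|\le b\sqrt{K\|w\|_1}+b^2K.\tag{7}$$

*Step 2: drift.* Let $L_t=\sum_kQ_{k,t}^2/(2\lambda_k)$. Since $|Q_{k,t}-w_k|\le b$,
$$Q_{k,t+1}^2-Q_{k,t}^2\le2w_k(G_{k,t}-R_{k,t})+2b+2 .$$
Lemma 1, with $\lambda$ in place of $\chi$, gives $\sum_kw_k\bar x_kp_k/\lambda_k\ge(1+\gamma)\|w\|_1$. Sum over the window, and use (7) to replace $p_t$ by $p$:
$$\begin{aligned}
\frac1n\mathbb E_{t_1}[L_{t_1+n}-L_{t_1}]&\le-\gamma\|w\|_1+\frac{b\sqrt{K\|w\|_1}+3b^2K}{\lambda_{\min}}\\
&\le-\frac\gamma2\|w\|_1+\frac{4b^2K}{\gamma\lambda_{\min}^2}.
\end{aligned}$$
Summing over windows bounds the time average of $\mathbb E\|w\|_1$ by $8b^2K/(\gamma\lambda_{\min})^2$. Within each window, $\|Q_t\|_1\le\|w\|_1+bK$, which completes the proof. ∎

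## Appendix C. Proof of Theorem 4

We use the following standard fact. A nondecreasing concave function $f$ on $\mathbb R_+^K$, homogeneous of degree one, has at each $r^0>0$ a supergradient $\phi\ge0$. It satisfies $f(r)\le\langle\phi,r\rangle$ for all $r\ge0$, with equality at $r^0$.

The implication (a)⇒(b) is immediate.

**(b)⇒(c).** We first show that $V$ is concave on $[0,1]^K$. Fix $x,x'$ and let $\bar x=(x+x')/2$. Draw $x_1,\dots,x_T$ in advance, independently and uniformly from $\{x,x'\}$, and use independent Bernoulli channels with these rates. Let $\bar R=T^{-1}\sum_tR_t$.

For large $T$, apply trackability to each realized rate sequence with $I=[T]$, and then average. This gives
$$\mathbb E[u(\bar R)]\ge\tfrac12\big(V(x)+V(x')\big)-2\varepsilon .$$
In the averaged process, $X_t$ has mean $\bar x$ and is independent of $A_t$. Hence $\mathbb E[\bar R]=\bar x\circ\bar p$ for some $\bar p\in\mathcal P$, and Jensen's inequality gives $\mathbb E[u(\bar R)]\le V(\bar x)$. As $\varepsilon$ is arbitrary and $V$ is continuous, $V$ is concave.

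Now let $\phi$ be a supergradient of $u$ at $r^0>0$. The function $\langle\phi,x\circ p\rangle-V(x)$ is continuous, convex in $x\in[0,1]^K$, and linear in $p$ on the simplex $\mathcal P$. Its maximum over $p$ is nonnegative for every $x$. By the minimax theorem, a single $p\in\mathcal P$ satisfies
$$V(x)\le\langle\phi,x\circ p\rangle$$
for all $x\in[0,1]^K$, and hence by homogeneity for all $x\ge0$.

For $r\ge0$ and positive $q\in\mathcal P$, this gives $u(r)\le V(r/q)\le\sum_k\phi_kp_kr_k/q_k$. Taking the infimum over $q$ and then applying Cauchy–Schwarz,
$$u(r)\le\Big(\sum_k\sqrt{\phi_kp_kr_k}\Big)^2\le\langle\phi,r\rangle .$$
Both inequalities are equalities at $r^0$. Thus $g(z)\le\langle\sqrt{\phi\circ p},z\rangle$, with equality at $z=\sqrt{r^0}$. So $g$ has a supporting linear function at every positive point. It is therefore concave on the open orthant, and by continuity on $\mathbb R_+^K$.

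**(c)⇒(a).** Fix $\varepsilon\in(0,1)$. In this proof, $\mu$ denotes a grid size. Choose it so that $1/\mu$ is an integer and $|u(r)-u(r')|\le\varepsilon/2$ whenever $r,r'\in[0,1]^K$ and $\|r-r'\|_\infty\le\mu$.

Enumerate the points $r^i$ of $\{\mu,2\mu,\dots,1\}^K$. Let $z^i=\sqrt{r^i}$, and let $\beta^i$ be a supergradient of $g$ at $z^i$. Define
$$\omega^i=\frac{\beta^i\circ z^i}{g(z^i)},\qquad\phi^i=g(z^i)\,\frac{\beta^i}{z^i}.$$
Then $\omega^i$ is a probability vector, $\sqrt{\phi^i\circ\omega^i}=\beta^i$, and $\langle\phi^i,r^i\rangle=u(r^i)\le1$. In particular, the signals $y_{i,t}=\langle\phi^i,R_t\rangle$ lie in $[0,1/\mu]$.

Run (1)–(2) with $\kappa=1/2$ and one signal per grid point. Let $w_t=\sum_{i\ge1}\pi_{i,t}\omega^i$, and choose $p_t$ to maximize $\sum_kw_{k,t}\log p_k$ over $\mathcal P$. A coordinate with $w_{k,t}=0$ has $\beta^i_k=0$ for all $i$, and we omit it from the sums.

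Let $q$ attain $s_t\triangleq V(x_t)\in[0,1]$. By the arithmetic-geometric mean inequality, for each $i$,
$$\langle\phi^i,x_t\circ p_t\rangle+s_t\sum_k\omega^i_k\frac{q_k}{p_{k,t}}\ \ge\ 2\sqrt{s_t}\,\big\langle\beta^i,\sqrt{x_t\circ q}\big\rangle\ \ge\ 2s_t .$$
Multiply by $\pi_{i,t}$ and sum over $i\ge1$. Optimality of $p_t$ gives $\sum_kw_{k,t}q_k/p_{k,t}\le\Pi_t$, so
$$\mathbb E_t[d_t]\ge\pi_{0,t}+s_t\Pi_t\ge s_t .$$

Let $\bar R_I$ be the average of $R_t$ over $I$. Apply Lemma 2 with $\delta=\varepsilon$ and with the number of grid points in place of $K$. For a suitable $C$, with probability at least $1-\varepsilon$,
$$\langle\phi^i,\bar R_I\rangle\ge\frac1{|I|}\sum_{t\in I}V(x_t)-\frac\varepsilon2$$
for all $i$ and all windows with $|I|\ge C\log T$. Choose $i$ with $\bar R_I\le r^i\le\bar R_I+\mu\mathbf 1$. Then $\langle\phi^i,\bar R_I\rangle\le u(r^i)\le u(\bar R_I)+\varepsilon/2$, which proves (a). ∎

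## Appendix D. Proof of Theorem 5(i)

Let the window be $[t_1,t_2)$, and put $\mathcal E=\eta+\sqrt{n\log T}$. Constants in $O(\cdot)$ may depend on $K$, $\mu$ and $x$. We may assume $\mathcal E\le n$, so that $\log T\le\mathcal E$.

Extend the request processes beyond slot $T$. By the Azuma–Hoeffding inequality and union bounds, the following hold for all links with probability at least $1-1/T$:

- Among the first $O(T)$ slots, every interval of length $\Gamma=O(\log T)$ contains a request. Every interval of length $l\le n$ contains $\lambda_kl\pm O(\mathcal E)$ requests.
- On every subinterval of $[t_1,t_2)$, the number of deliveries is $x_k$ times the number of attempts, up to $O(\mathcal E)$.

*Step 1: the ages stay together.* Let $f_t=\min_kF_{k,t}$. This sequence is nondecreasing and satisfies $f_t\le t+\Gamma$. We claim that, whatever the channel,
$$f_t\le F_{k,t}\le f_t+\eta+\Gamma\quad\text{for all }k,t.\tag{8}$$
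This holds at $t=1$. The value $F_{k,t}$ changes only when link $k$ is scheduled and $F_{k,t}\le t$. In that case $Z_{k,t}\ge\max_iZ_{i,t}-\eta$, so $F_{k,t}\le f_t+\eta$. The increase is at most $\Gamma$, which proves (8) by induction.

The departures of link $k$ during $[t,t')$ are exactly its requests that arrived in $[F_{k,t},F_{k,t'})$. If $f_{t_2}-f_{t_1}>n$, then (8) gives at least $\lambda_kn-O(\mathcal E)$ departures, and we are done. Otherwise, for $t_1\le t\le t'\le t_2$, the number of departures is
$$\lambda_k(f_{t'}-f_t)\pm O(\mathcal E).\tag{9}$$

*Step 2: $f_t$ advances quickly.* Let $t^*$ be the first slot in $[t_1,t_2]$ such that $t-f_t>\eta$ for all $t\in[t^*,t_2)$. Either $t^*=t_1$ or $f_{t^*}\ge t^*-1-\eta$. In both cases,
$$f_{t^*}-f_{t_1}\ge t^*-t_1-O(\mathcal E).$$
During $[t^*,t_2)$, the scheduled link has positive age, so every delivery is a departure. Counting the attempts of all links and using (9),
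$$t_2-t^*\le(f_{t_2}-f_{t^*})\sum_i\frac{\lambda_i}{x_i}+O(\mathcal E).$$
Together, these two bounds give
$$f_{t_2}-f_{t_1}\ge n\min\Big\{1,\frac1{\sum_i\lambda_i/x_i}\Big\}-O(\mathcal E).$$
Every departure is a delivery, so (9) completes the proof. ∎
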